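# DIMENSION-FREE ESTIMATION OF NORMAL PROBABILITIES OF CONVEX TAIL REGIONS BY RANDOM SECTIONS

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $Z$ be a standard normal vector in $R^p$, let $A$ be a convex set, and consider the evaluation of

$$\theta=P(Z\in A) \tag{1}$$

with small relative error when $\theta$ is small and $p$ is large. Direct Monte Carlo needs about $1/\theta$ observations, whatever the dimension. Iyengar [9] centered the sampling density at the point $a$ of $A$ closest to the origin, defined a multivariate Mills' ratio in terms of that point, and set the goal of a coefficient of variation that stays bounded as $\theta$ decreases. His shifted estimator is a great improvement, but its squared coefficient of variation can grow like $|a|^p$.

Bounded or vanishing relative error has since been obtained in fixed dimension for particular shapes ([1],[13]). For boundaries that are smooth near a unique closest point, there is a bound that is polynomial in $p$ ([20]). For orthants, the variance of the standard sequential estimator can grow exponentially with $p$ ([18]). For general convex sets the guarantees come from Markov chain integration ([6],[14]); for instance, about $p^3$ membership tests suffice when $A$ contains the unit ball ([4]). As far as we know, the published guarantees for general orthants, cones or convex sets cost either a power of $1/\theta$ or a power of $p$.

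We show that for several broad classes of problems neither price is necessary. Draw a $p\times m$ matrix $G$ of independent standard normals, let $B$ be the unit ball of $R^m$, and compute

$$V=\frac{\mathrm{vol}\{c\in B: Gc\in A\}}{\mathrm{vol}(B)}. \tag{2}$$

This is a convex volume problem in $m$ dimensions, and $m$ can be much smaller than $p$. Suppose that $A$ is given by a separation oracle, that the probability sought is known to be at least $e^{-L}$, and that we want relative error $\epsilon$. We prove that the following numbers of queries suffice, **in every dimension $p$**.

| Distribution | Set | Queries polynomial in |
|---|---|---|
| normal | convex tail region: $uA\subset A$ for all $u\ge1$ | $L,\ 1/\epsilon$ |
| normal | intersection of $N$ half spaces | $L,\ \log N,\ 1/\epsilon$ |
| $t$ with integer degrees of freedom $\nu$ | any convex set | $L,\ \nu,\ 1/\epsilon$ |
| normal, with standard deviation perturbed by at most $\delta$ | any convex set | $L,\ 1/\delta,\ 1/\epsilon$ |

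Tail regions include all convex cones and, for any covariance matrix, all orthants with nonnegative thresholds. We then pass the section through Iyengar's point $a$. For every closed convex set this gives an unbiased estimator with squared coefficient of variation at most $9(D+2)^2/m$ when $m\ge(D+2)^2$. Here $D$ is the total variance lost by conditioning on $A$, and neither $p$ nor $\theta$ appears in the bound.

These results have limits. For an arbitrary convex set and the unperturbed normal law, our cost depends on a condition number that can be of order $\sqrt p$; we do not settle whether this can be avoided. The polynomials have high degree, so they improve on Markov chain integration only when $L$ is at most a small power of $p$.

Klartag and Regev [10] used hypercontractivity to show that a random great subsphere samples a small set accurately, and we use their idea. The spherical average below is also a classical conditional expectation given $GG'$ (see [7]). Neither observation gives an efficient way to compute the average. Random projections have been applied to polyhedral normal probabilities with additive error ([2]). The new steps here are the use of convexity to replace the sphere by the ball, a relative anticoncentration inequality for polyhedra (Proposition 2), and a correlation inequality that does not involve $\theta$ (Proposition 3).

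Section 2 fixes notation and states the published results that we use. Section 3 treats sections through the origin, and Section 4 sections through the closest point. The proofs are in Section 5.

## 2 Notation and Preliminaries

Throughout, $A$ is convex with $\theta>0$, $L\ge1$, and $0<\epsilon\le1/2$. We write $\gamma$ for the standard normal measure in any dimension, $I(\cdot)$ for an indicator, and $cv^2(W)=var(W)/(EW)^2$. The letter $C$ denotes an absolute constant and "poly" a fixed polynomial; neither depends on $p$ or $A$.

A *query* at $x$ either reports that $x\in A$ or returns a vector $g$ with $g'y<g'x$ for all $y\in A$. We use exact real arithmetic, with elementary functions and normal and uniform variates at unit cost. A quantity *can be estimated with $T$ queries* if a randomized algorithm, using $T$ queries and $O(pT)$ other operations, returns it to relative error $\epsilon$ with probability at least $3/4$. Taking the median of repeated runs raises this probability as usual.

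Let $b=E(Z\mid Z\in A)$, and put

$$\kappa=\kappa(A)=\frac{d}{du}\log\gamma(uA)\Big|_{u=1}=p-E(|Z|^2\mid Z\in A), \tag{3}$$

$$D=p-\mathrm{tr}\,cov(Z\mid Z\in A)=\kappa+|b|^2. \tag{4}$$

Thus $\kappa$ measures the sensitivity of $\theta$ to an error in the standard deviation. For symmetric sets it is, up to normalization, the total convex influence of [5].

If $A$ is closed, let $a$ be its point closest to the origin, and write

$$f(x)=e^{-a'x}I(x\in A-a),\qquad M=Ef(Z),\qquad \theta=e^{-|a|^2/2}M. \tag{5}$$

Then $(2\pi)^{p/2}M$ is the Mills' ratio of [9]. The set $A-a$ contains $0$, and $a'x\ge0$ on it. Hence $f$ is log-concave, at most 1, and nonincreasing along rays from the origin. We put $\ell=\log(1/M)$, so that $0\le\ell\le\log(1/\theta)$.

Let $Z_\rho$ be a standard normal vector, jointly normal with $Z$, whose cross-covariance with $Z$ is $\rho$ times the identity. We use the following facts.

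**(F1)** ([17]) Marginals of log-concave functions are log-concave. A measure $\mu$ with a log-concave density satisfies $\mu(\tau K+(1-\tau)K')\ge\mu(K)^\tau\mu(K')^{1-\tau}$ for compact $K,K'$ and $0<\tau<1$.

**(F2)** ([16]) For measurable $K$ and $0\le\rho<1$, $P(Z\in K,Z_\rho\in K)\le\gamma(K)^{2/(1+\rho)}$.

**(F3)** ([3]) If $Y$ has an even log-concave density with respect to $\gamma$, then $var(|Y|^2)\le2E|Y|^2$.

**(F4)** ([19]) For measurable $K$, $E\,\mathrm{dist}(Z,K)^2\le2\log(1/\gamma(K))$.

**(F5)** ([8],[6]) Suppose that a convex set in $R^m$ has a separation oracle, lies in a known ball, and fills at least a known fraction $v$ of it. Its volume can be found to relative error $\epsilon$, with probability $0.95$, using $\log(e/v)\,\mathrm{poly}(m,1/\epsilon)$ queries and operations. One first rounds the set by the shallow-cut ellipsoid method and then applies a volume algorithm.

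Let $\sigma$ be the uniform distribution on the unit sphere of $R^m$. For a bounded function $h\ge0$ on $R^p$, define

$$W_h(s)=\int h(sGu)\,d\sigma(u),\qquad V_h=\frac1{\mathrm{vol}(B)}\int_Bh(Gc)\,dc=\int_0^1W_h(s)\,ms^{m-1}ds. \tag{6}$$

For each unit vector $u$, $Gu$ is standard normal, so $EW_h(s)=Eh(sZ)$. The spherical average $W_h(1)$ is therefore unbiased for $Eh(Z)$, while $V_h$ is the average that we can compute.

**Proposition 1:** *Suppose that $Eh(Z)>0$ and that, for some $d\ge0$,*

$$\frac{E\,h(Z)h(Z_\rho)}{(Eh(Z))^2}\le\Big(\frac{1+\rho}{1-\rho}\Big)^{d/2}\qquad(0\le\rho<1). \tag{7}$$

*If $m\ge(d+2)^2$, then $cv^2(W_h(1))\le9(d+2)^2/m$.*

We also need two elementary consequences of convexity:

$$|b|^2\le2\log(1/\theta),\qquad \theta^{u^2}\le\gamma(uA)\le\theta e^{\kappa(u-1)}\quad(u\ge1). \tag{8}$$

The last inequality holds for all $u>0$.

## 3 The Centered Case

We begin with the estimator (2), which does not require the closest point. Almost all of $B$ lies within a distance of order $1/m$ from its boundary. Replacing the sphere by the ball therefore amounts to a slight decrease in the standard deviation.

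**Theorem 1:** *Let $A$ be any convex set with $\theta\ge e^{-L}$, let $0<\delta\le1/2$, and let*

$$m\ge C\Big(\frac{L^2}{\epsilon^2}+\frac{L+\log(1/\epsilon)}{\delta}\Big). \tag{9}$$

*There is a nonrandom $s\in[1-\delta,1]$ such that, with probability at least $0.9$,*

$$\Big|\frac{V}{P(sZ\in A)}-1\Big|\le\epsilon. \tag{10}$$

*Consequently, given $L$, the probability $P(sZ\in A)$ can be estimated, for some $s\in[1-\delta,1]$, with $\mathrm{poly}(L,1/\delta,1/\epsilon)$ queries.*

By (8), an upper bound on $\kappa$ allows us to remove the perturbation. For tail regions $\gamma(uA)$ is nonincreasing in $u$, so $\kappa\le0$. For polyhedra we need a new inequality. Nazarov's bound on their Gaussian surface area (see [12]) is an absolute one, and turning it into a relative bound loses a factor $1/\theta$. The next result loses only a logarithm. It assumes nothing about the thickness of the polyhedron or the angles between its faces.

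**Proposition 2:** *If $A$ is an intersection of $N\ge1$ closed half spaces, then*

$$\kappa\le D\le C(1+\ell)\log^4(N+1). \tag{11}$$

At least one power of the logarithm is needed, since a centered cube of probability $1/2$ has $\kappa$ of order $\log N$. We can now state our main computational result.

**Theorem 2:** *Let $A\subset R^p$ be convex, and suppose that we are given $L$ such that the probability to be estimated is at least $e^{-L}$.*

*(i) Given $k\ge\max(\kappa,0)$, $\theta$ can be estimated with $\mathrm{poly}(L,k,1/\epsilon)$ queries.*

*(ii) If $uA\subset A$ for all $u\ge1$, then $\theta$ can be estimated with $\mathrm{poly}(L,1/\epsilon)$ queries.*

*(iii) If $A$ is an intersection of a given number $N$ of closed half spaces, then $\theta$ can be estimated with $\mathrm{poly}(L,\log N,1/\epsilon)$ queries.*

*(iv) If $X$ has the standard $p$-variate $t$ distribution with a positive integer number $\nu$ of degrees of freedom, then $P(X\in A)$ can be estimated with $\mathrm{poly}(L,\nu,1/\epsilon)$ queries.*

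**Example 1:** Let $X$ be $N_p(\mu,\Sigma)$, with $\Sigma$ arbitrary and possibly singular, and suppose that $P(\alpha\le X\le\beta)\ge e^{-L}$. Draw $X_1,\dots,X_m$ from $N_p(0,\Sigma)$. The set in (2) is

$$\Big\{c\in B:\ \alpha\le\mu+\sum_i c_iX_i\le\beta\Big\},$$

and a query to it takes $O(pm)$ operations. By (iii), the whole computation needs $\mathrm{poly}(L,\log p,1/\epsilon)$ draws and $p\cdot\mathrm{poly}(L,\log p,1/\epsilon)$ further operations. For fixed $\epsilon$ and a probability no smaller than a fixed power of $1/p$, this is within logarithmic factors of the cost of one draw.

**Example 2:** The event that a centered Gaussian process stays above a nonnegative boundary on a finite grid is a tail region. By (ii), the number of queries depends on the grid only through $L$.

**Example 3:** Some restriction is needed for (2) to estimate $\theta$ itself. If $A$ is the centered ball of radius $\sqrt p$, then $\theta\to1/2$ and $\kappa$ is of order $\sqrt p$. For fixed $m$, however, $G'G/p$ tends to the identity as $p\to\infty$, so $V\to1$ in probability.

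## 4 The Shifted Case

The dimension in (9) grows as the event becomes rarer. We now assume that $A$ is closed and apply (6) to the importance sampling weight $f$ of (5). The following inequality takes the place of (F2).

**Proposition 3:** *For every closed convex $A$ and $0\le\rho<1$,*

$$E\,f(Z)f(Z_\rho)\le M^2\Big(\frac{1+\rho}{1-\rho}\Big)^{D/2}. \tag{12}$$

**Theorem 3:** *Let $A\subset R^p$ be any closed convex set with $\theta>0$.*

*(i) The estimator $\hat\theta=e^{-|a|^2/2}W_f(1)$ is unbiased, and for $m\ge(D+2)^2$,*

$$cv^2(\hat\theta)\le\frac{9(D+2)^2}{m}. \tag{13}$$

*(ii) If $m\ge C(D+2)^2/\epsilon^2$, then $e^{-|a|^2/2}V_f$ is within relative error $\epsilon$ of $\theta$ with probability at least $0.9$.*

*(iii) Given $a$ and bounds $\bar D\ge D$ and $\bar\ell\ge\ell$, $\theta$ can be estimated with $(1+\bar\ell)\,\mathrm{poly}(\bar D,1/\epsilon)$ queries.*

The estimate computed in (iii) approximates the ball average in (ii), and we do not claim that it is unbiased. Besides (11), we have the following bounds on $D$.

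**Proposition 4:** *Always $0\le D\le p$. If $A$ is an intersection of $N$ half spaces, then $D\le N$. If $A$ is a tail region, then $D\le2\log(1/\theta)$. If $A-a$ is a cone, then $D\le2\ell$.*

For polyhedra, then, and when $A-a$ is a cone, the logarithm of Mills' ratio replaces the logarithm of the probability in the cost.

**Example 4:** Let $A$ be a fixed polyhedron not containing the origin, with $k$ constraints active at $a$. As $t\to\infty$, the set $tA$ has $\log(1/\theta)\sim t^2|a|^2/2$, but

$$D\le k+o(1),\qquad \ell\le k\log t+O(1).$$

To see this, first drop the inactive constraints. Then $f$ depends only on the projection of $x$ on the span of the active normals, which contains $a$. This gives $D\le k$, and a change of scale gives the bound on $\ell$. Restoring the constraints changes $f$ only where $|x|$ is at least a fixed multiple of $t$. The effect tends to zero, because $|x|$ under $f\,d\gamma/M$ is stochastically smaller than $|Z|$.

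Thus, for large $t$, a section of dimension $O(k^2/\epsilon^2)$ and $\mathrm{poly}(k,1/\epsilon)\log t$ queries suffice. By comparison, the shifted estimator of [9] has $cv^2\sim(\pi t^2/2)^{k/2}$ for the set $\{x:x_1\ge t,\dots,x_k\ge t\}$.

**Example 5:** The order of (13) cannot be improved. For the positive orthant, $D=2p/\pi$, and the left side of (7) is $(1+\frac2\pi\arcsin\rho)^p$. The quadratic term in (14) below gives $cv^2(\hat\theta)\ge(p-1)D^2/(2pm)$.

## 5 Appendix

**Proof of Proposition 1:** Denote the left side of (7) by $Q(\rho)$ and the right side by $q(\rho)$. The Hermite expansion of $h$ gives $Q(\rho)=\sum_jw_j\rho^j$ on $[-1,1]$, with $w_0=1$ and all $w_j\ge0$. Let $\rho$ now be the inner product of two independent uniform unit vectors in $R^m$. Its distribution is symmetric, so

$$cv^2(W_h(1))=EQ(\rho)-1=E\sum_{j\ge2,\ j\text{ even}}w_j\rho^j. \tag{14}$$

Put $r=1/(d+2)$, and note that $q(r)=(1+2/(d+1))^{d/2}\le e$. The sum in (14) is at most

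$$(\rho/r)^2\,Q(\max(r,|\rho|))\le(\rho/r)^2\,\frac e2\,\big(q(\rho)+q(-\rho)\big),$$

since $q(\rho)+q(-\rho)\ge2$. Hence $cv^2\le e(d+2)^2E[\rho^2q(\rho)]$.

The variable $(1+\rho)/2$ is Beta$(\alpha,\alpha)$, where $\alpha=(m-1)/2$. Weighting by $q$ turns this law into Beta$(\alpha+d/2,\alpha-d/2)$, with normalizing factor

$$R=\frac{\Gamma(\alpha+d/2)\,\Gamma(\alpha-d/2)}{\Gamma(\alpha)^2}.$$

Under the new law, $\rho$ has mean $d/(m-1)$ and variance at most $1/m$, so its second moment is at most $2/m$. Since $(\log\Gamma)''(x)\le1/(x-1/2)$,

$$\log R\le\frac{d^2}{2(m-2-d)}\le\frac12.$$

Thus $cv^2\le2e^{3/2}(d+2)^2/m$, and $2e^{3/2}<9$. ∎

**Proof of (8):** The set $\{(x,u):u>0,\ x\in uA\}$ is convex, so $\log\gamma(uA)$ is concave in $u$ by (F1). Its tangent at $u=1$ gives the upper bound. For any vector $y$, Jensen's inequality gives

$$\gamma(A+y)=\theta\,E\big(e^{-y'Z-|y|^2/2}\mid Z\in A\big)\ge\theta e^{-y'b-|y|^2/2}.$$

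Taking $y=-b$ shows that $|b|^2\le2\log(1/\theta)$. Since $b\in A$, we have $uA\supset A+(u-1)b$ for $u\ge1$. Therefore $\gamma(uA)\ge\theta e^{-(u^2-1)|b|^2/2}\ge\theta^{u^2}$. ∎

**Proof of Theorem 1:** Write $\theta(s)=P(sZ\in A)$, and let $W(s)$ be the spherical average (6) of the indicator of $A$. For $1/2\le s\le1$, (8) gives $\theta(s)\ge e^{-4L}$. By (F2), the indicator of $A/s$ satisfies (7) with $d=8L$, because $2\rho\le\log\frac{1+\rho}{1-\rho}$. Proposition 1 then gives

$$E|W(s)-\theta(s)|\le30L\,\theta(s)/\sqrt m.$$

Since $\theta(s)$ is continuous, its average over $[1-\delta,1]$ with weight $ms^{m-1}$ equals $\theta(s^*)$ for some $s^*$ in that interval. The remaining radii have total weight $(1-\delta)^m$, and there $|W(s)-\theta(s^*)|\le1$. Hence

$$E|V-\theta(s^*)|\le\frac{30L}{\sqrt m}\,\theta(s^*)+e^{-\delta m}\le\frac{\epsilon}{10}\,\theta(s^*)$$

by (9). Markov's inequality gives (10).

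One query to $A$ at $Gc$ answers a query to $\{c\in B:Gc\in A\}$, with $g$ replaced by $G'g$, at a cost of $O(pm)$ operations. On the event (10), this set fills at least a fraction $e^{-4L}/2$ of $B$. Apply (10) and (F5), each with $\epsilon/3$, and stop the volume algorithm if it exceeds its budget. ∎

**Proof of Proposition 2:** The first inequality follows from (4). We prove the second in three steps. Step 1 uses the formula for the divergence of a projection (see [15]). Step 2 uses the connection between small probabilities and the diameters of random sections, an idea from [11].

*Step 1.* Let $H\subset R^m$ be an intersection of $n$ closed half spaces containing $0$. Put $\lambda=\log(3n)$ and $\Delta(u)=E\,\mathrm{dist}(Z,uH)^2$, where now $Z\in R^m$. We claim that

$$1+\Delta(u)\le u^{-8\lambda}(1+\Delta(1))\qquad(0<u\le1). \tag{15}$$

Let $\Pi z$ be the point of $uH$ closest to $z$, and let $F(z)=z-\Pi z$. Let $\mathcal E(z)$ be the span of the normals of the constraints active at $\Pi z$, and $J(z)$ its dimension. The map $F$ is Lipschitz and piecewise affine, $F(z)\in\mathcal E(z)$, and almost everywhere its derivative is the orthogonal projection on $\mathcal E(z)$. Write $Z_{\mathcal E}$ for the projection of $Z$ on $\mathcal E(Z)$. Integration by parts and the Cauchy–Schwarz inequality give

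$$EJ=E[Z'F(Z)]\le\big(\Delta(u)\,E|Z_{\mathcal E}|^2\big)^{1/2}. \tag{16}$$

There are at most $n^j$ possible subspaces $\mathcal E$ of dimension $j$, and $Ee^{\chi_j^2/4}=2^{j/2}$. Therefore

$$E\exp\big(|Z_{\mathcal E}|^2/4-\lambda J\big)\le\sum_{j\ge0}(\sqrt2/3)^j<2.$$

By Jensen's inequality, $E|Z_{\mathcal E}|^2\le4\lambda(1+EJ)$. With (16), this gives $(EJ)^2\le4\lambda\Delta(u)(1+EJ)$, and hence $EJ\le1+4\lambda\Delta(u)$.

Differentiating $\mathrm{dist}(z,uH)^2=u^2\mathrm{dist}(z/u,H)^2$ in $u$ and taking expectations, we obtain

$$-u\,\frac{d\Delta}{du}=2E[Z'F(Z)]-2\Delta(u)\le8\lambda(1+\Delta(u)).$$

Integration proves (15).

*Step 2.* Let $K\subset R^p$ be an intersection of $n$ closed half spaces containing $0$, with $q=\gamma(K)>0$. Put $\Lambda=1+\log(1/q)$. We claim that

$$\kappa(K)\le C\Lambda\lambda^4. \tag{17}$$

Set $\eta=1/(8\lambda)$ and $m=\lceil200\Lambda/\eta^2\rceil$, and consider the random sets

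$$H=\{c\in R^m:Gc\in\sqrt m\,K\},\qquad H_0=H\cap\sqrt m\,B.$$

Since $K$ is convex and contains $0$, $E\gamma(H_0)\ge qP(\chi_m^2\le m)\ge q/2$. So the event $\gamma(H_0)\ge q/4$ has probability at least $q/4$. Fix $G$ in this event.

By (F4), $\Delta(1)\le2\log(4/q)$. For $u=1/(1+\eta)$, (15) gives $\Delta(u)\le11\Lambda<\eta^2m/16$. If $uH\subset rB$, the triangle inequality in mean square gives $\sqrt m\le r+\Delta(u)^{1/2}$. Thus $uH$ contains a point of norm at least $(1-\eta/4)\sqrt m$. Since $(1+\eta)(1-\eta/4)\ge1+\eta/2$, there is a point $y\in H$ with $|y|=(1+\eta/2)\sqrt m$.

Put $\tau=\eta/12$ and $H_1=(1-\tau)y+\tau H_0\subset H$. Every $c\in H_1$ satisfies

$$(1+\eta/4)\sqrt m\le|c|\le(1+\eta/2)\sqrt m.$$

The normal density on $H_1$ is at least $e^{-m}$ times its maximum, so $\gamma(H_1)\ge(\tau/e)^m\gamma(H_0)$. Now let $v=1/(1+\eta/4)$ and average over $G$:

$$\gamma(vK)\ge E\,\gamma\big(H\cap\{|c|\ge\sqrt m/v\}\big)\ge(q/4)^2(\tau/e)^m.$$

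On the other hand, (8) gives $\gamma(vK)\le q\,e^{-\kappa(K)(1-v)}$, and $1-v\ge\eta/5$. Hence

$$\kappa(K)\le\frac5\eta\Big(\log\frac{16}q+m\log\frac{12e}\eta\Big),$$

which proves (17).

*Step 3.* Let $Y_1,Y_2$ be independent with law $f\,d\gamma/M$, which is the law of $Z-a$ given $Z\in A$. Put $Y_\pm=(Y_1\pm Y_2)/\sqrt2$, so that $D=p-E|Y_-|^2$. With respect to $\gamma\times\gamma$, the pair $(Y_+,Y_-)$ has density

$$M^{-2}e^{-\sqrt2a'x}I(y\in K_x),\qquad K_x=\{y:x+y,\ x-y\in\sqrt2(A-a)\}.$$

If $K_x$ is nonempty, then it is an intersection of $2N$ half spaces, it contains $0$, and $a'x\ge0$. Given $Y_+=x$, the vector $Y_-$ is standard normal conditioned on $K_x$. Therefore

$$D=E\,\kappa(K_{Y_+}),\qquad E\big[1/\gamma(K_{Y_+})\big]\le M^{-2}.$$

By Jensen's inequality, $E\log(1/\gamma(K_{Y_+}))\le2\ell$. Applying (17) with $n=2N$ and taking expectations proves (11). ∎

**Proof of Theorem 2:** For $1-\delta\le s\le1$, (8) gives

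$$e^{-6L\delta}\le P(sZ\in A)/\theta\le e^{2k\delta}.$$

Part (i) follows from Theorem 1 with accuracy $\epsilon/3$ and $\delta=\epsilon/(C(L+k))$. Part (ii) follows with $k=0$. Part (iii) follows from Proposition 2 and $\ell\le L$.

For (iv), write $X=\sqrt\nu Z/S$, where $S^2$ is an independent $\chi^2_\nu$ variate. Put $\eta^2=\epsilon/(2\nu(L+\nu))$, and define the convex cone

$$K=\{(z,s,y)\in R^p\times R\times R^{\nu-1}:\ s>0,\ \sqrt\nu z\in sA,\ |y_i|\le\eta s\text{ for all }i\}.$$

A query to $K$ needs at most one query to $A$. Indeed, if $g$ separates $x=\sqrt\nu z/s$ from $A$, then $(\sqrt\nu g,-g'x,0)$ separates $(z,s,y)$ from $K$.

Write $\gamma([-t,t])=\sqrt{2/\pi}\,t\,\xi(t)$, so that $\max(0,1-t^2/6)\le\xi(t)\le1$. Integrating out $y$ gives

$$\gamma(K)=2^{\nu-2}\pi^{-\nu/2}\,\Gamma(\nu/2)\,\eta^{\nu-1}\,P(X\in A)\;E\big(\xi(\eta S)^{\nu-1}\mid X\in A\big). \tag{18}$$

By Jensen's inequality,

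$$E(S^2\mid X\in A)\le4\log\frac{Ee^{S^2/4}}{P(X\in A)}\le2\nu+4L.$$

The last factor in (18) is therefore at least $1-\nu\eta^2(2\nu+4L)/6\ge1-\epsilon/3$, and it is at most 1. It follows also that

$$\log(1/\gamma(K))\le L+C\nu\log\big(2\nu(L+\nu)/\epsilon\big).$$

Apply (ii) to $K$ with accuracy $\epsilon/3$, and divide by the known factor in (18). ∎

**Proof of Proposition 3:** Put

$$F(x,y)=f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big),\qquad H(y)=EF(Z,y).$$

The function $H$ is even, and it is log-concave by (F1). Let $Z_1,Z_2$ be independent standard normal vectors, and let $s=\sqrt{(1-\rho)/(1+\rho)}$. Since $f$ is nonincreasing along rays,

$$Ef(Z)f(Z_\rho)=EF\big(\sqrt{1+\rho}\,Z_1,\sqrt{1-\rho}\,Z_2\big)\le EF(Z_1,sZ_2)=EH(sZ). \tag{19}$$

This is where the choice of the closest point is used.

Let $\psi(t)=\log EH(e^tZ)$, and let $Y$ have density proportional to $H(e^ty)$ with respect to $\gamma$. Differentiating the normal density with respect to its scale gives

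$$\psi'(t)=E|Y|^2-p,\qquad \psi''(t)=var(|Y|^2)-2E|Y|^2.$$

By (F3), $\psi$ is concave. At $t=0$, $Y$ has the law of $(Y_1-Y_2)/\sqrt2$, with $Y_1,Y_2$ independent from $f\,d\gamma/M$. Thus $\psi(0)=2\log M$ and $\psi'(0)=-D$. The tangent at $0$ gives $EH(sZ)\le M^2s^{-D}$, which with (19) proves (12). ∎

**Proof of Proposition 4:** Let $K=A-a$, let $Y$ have law $f\,d\gamma/M$, and put

$$\tilde M(u)=E\big[e^{-a'Z}I(Z\in uK)\big].$$

This function is nondecreasing, and it is log-concave by (F1). The substitution $z=ux$ shows that

$$0\le(\log\tilde M)'(1)=p-E|Y|^2-Ea'Y=D-|EY|^2-Ea'Y. \tag{20}$$

Since $a'Y\ge0$, we have $D\ge0$, and $D\le p$ is clear from (4). For $N$ half spaces, conditioning leaves the distribution orthogonal to the normals unchanged, so $D\le N$. For tail regions, use $\kappa\le0$ together with (4) and (8).

If $K$ is a cone, then $\tilde M$ is constant, and (20) gives $D=|EY|^2+Ea'Y$. Substituting $b=a+EY$ in (8) gives $|EY|^2+2Ea'Y\le2\ell$. Hence $D\le2\ell$. ∎

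**Proof of Theorem 3:** Part (i) follows from Propositions 1 and 3.

For (ii), put $d=D+2$ and $\eta=1/(40d)$. We first show that

$$Ef(sZ)\le M\big(1+(1-s)/\eta\big)\qquad(1-\eta\le s\le1). \tag{21}$$

Keep the notation of the preceding proof, and set $u=1/s$ and $w=d(1-s)\le1/40$. By (20) and log-concavity,

$$Ea'Y\le D,\qquad \tilde M(u)\le Me^{D(u-1)}\le Me^{2w}.$$

Let $\mu_u$ be the probability measure $e^{-a'x}I(x\in uK)\,d\gamma/\tilde M(u)$, and let $T=a'x\ge0$. Since $K\subset uK$, Markov's inequality for $a'Y$ gives

$$\mu_u(T<10d)\ge0.9\,M/\tilde M(u)>1-1/e.$$

The function $t\mapsto\mu_u(T\ge t)$ is log-concave and equals 1 at $t=0$. It is therefore at most $e^{1-t/(10d)}$ for all $t\ge0$. Consequently

$$Ef(sZ)=\tilde M(u)\int e^{(1-s)T}d\mu_u\le Me^{2w}\,\frac{e^{10w}}{1-10w}\le Me^{26w}\le M(1+40w),$$

which is (21).

Now write $W=W_f$, which is nonincreasing in $s$. Let $\mu_G$ be the log-concave measure $f(Gc)\,dc/\mathrm{vol}(B)$ on $R^m$. By (6),

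$$W(1)\le V_f\le W(1)+R+\mu_G\big((1-\eta)B\big), \tag{22}$$

where

$$R=\int_{1-\eta}^1\big(W(s)-W(1)\big)\,ms^{m-1}ds\ge0.$$

By (21), $ER\le M/(\eta m)$. To control the last term of (22), consider the shells

$$S_1=\{1-\eta/4\le|c|\le1\},\qquad S_2=\{1-\eta\le|c|\le1-\eta^2/4\}.$$

With $\tau=\eta/4$ we have $\tau(1-\eta)B+(1-\tau)S_1\subset S_2$. Hence (F1) gives

$$\mu_G(S_2)\ge\min\big\{\mu_G((1-\eta)B),\ \mu_G(S_1)\big\}. \tag{23}$$

Monotonicity of $W$ and (21) give

$$\mu_G(S_1)\ge W(1)(1-e^{-m\eta/4}),\qquad E\mu_G(S_2)\le2Me^{-m\eta^2/4}.$$

Take $m\ge Cd^2/\epsilon^2$. By (i) and Markov's inequality, with probability at least $0.9$ each of $|W(1)-M|$, $R$ and $\mu_G(S_2)$ is at most $\epsilon M/3$. On this event $\mu_G(S_1)\ge M/2$, so (23) forces $\mu_G((1-\eta)B)\le\epsilon M/3$. Then (22) gives $|V_f-M|\le\epsilon M$, which proves (ii).

For (iii), apply (ii) with $\epsilon/4$, choosing $m$ from $\bar D$. It remains to compute

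$$\mathrm{vol}(B)\,V_f=\int_{K_G}e^{-T(c)}dc,\qquad K_G=\{c\in B:a+Gc\in A\},\quad T(c)=a'Gc.$$

The set $K_G$ is convex and contains $0$, and $T\ge0$ on it. Under the normalized integrand and conditionally on the direction of $c$, $T$ is either zero or a Gamma$(m)$ variate truncated above. Thus its second moment is at most $m(m+1)$. Put $n=\lceil4m(m+1)/\epsilon\rceil$ and

$$K^+=\{(c,y)\in K_G\times R^n:\ 0\le y_i\le1-T(c)/n\text{ for all }i\}.$$

This set is convex, and its volume is $\int_{K_G}(1-T/n)_+^n\,dc$. For $t\ge0$,

$$e^{-t}(1-t^2/n)\le(1-t/n)_+^n\le e^{-t},$$

so $\mathrm{vol}(K^+)$ is within relative error $\epsilon/4$ of $\mathrm{vol}(B)V_f$.

The set $K^+$ lies in the ball of radius $\sqrt{n+1}$. On the event in (ii), it fills at least a fraction $e^{-\bar\ell-\mathrm{poly}(m,n)}$ of that ball. Each query to $K^+$ needs at most one query to $A$. Applying (F5) with accuracy $\epsilon/4$ completes the proof. ∎

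## References

[1] Botev, Z. (2017) The Normal Law under Linear Restrictions: Simulation and Estimation via Minimax Tilting. *J. Roy. Statist. Soc. B* **79**, 125-148.

[2] Chattopadhyay, E., De, A. and Servedio, R. (2019) Simple and Efficient Pseudorandom Generators from Gaussian Processes. *Proc. 34th Computational Complexity Conference.*

[3] Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004) The (B) Conjecture for the Gaussian Measure of Dilates of Symmetric Convex Sets and Related Problems. *J. Funct. Anal.* **214**, 410-427.

[4] Cousins, B. and Vempala, S. (2014) A Cubic Algorithm for Computing Gaussian Volume. *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms.* arXiv:1306.5829.

[5] De, A., Nadimpalli, S. and Servedio, R. (2022) Convex Influences. *Proc. 13th Innovations in Theoretical Computer Science Conference.*

[6] Dyer, M., Frieze, A. and Kannan, R. (1991) A Random Polynomial-Time Algorithm for Approximating the Volume of Convex Bodies. *J. ACM* **38**, 1-17.

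[7] Ghurye, S. and Olkin, I. (1969) Unbiased Estimation of Some Multivariate Probability Densities and Related Functions. *Ann. Math. Statist.* **40**, 1261-1271.

[8] Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization.* Springer. Berlin.

[9] Iyengar, S. (1991) Importance Sampling for Tail Probabilities. Stanford University Statistics Department Tech. Report 440.

[10] Klartag, B. and Regev, O. (2011) Quantum One-Way Communication Can Be Exponentially Stronger than Classical Communication. *Proc. 43rd ACM Symposium on Theory of Computing.* 31-40.

[11] Klartag, B. and Vershynin, R. (2007) Small Ball Probability and Dvoretzky's Theorem. *Israel J. Math.* **157**, 193-207.

[12] Klivans, A., O'Donnell, R. and Servedio, R. (2008) Learning Geometric Concepts via Gaussian Surface Area. *Proc. 49th IEEE Symposium on Foundations of Computer Science.* 541-550.

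[13] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026) Beyond Exponential Tilting: Sharp Asymptotics and Improved Importance Sampling for Rare Events. arXiv:2610.27434.

[14] Lovász, L. and Vempala, S. (2006) Fast Algorithms for Logconcave Functions: Sampling, Rounding, Integration and Optimization. *Proc. 47th IEEE Symposium on Foundations of Computer Science.* 57-68.

[15] Meyer, M. and Woodroofe, M. (2000) On the Degrees of Freedom in Shape-Restricted Regression. *Ann. Statist.* **28**, 1083-1104.

[16] Nelson, E. (1973) The Free Markoff Field. *J. Funct. Anal.* **12**, 211-227.

[17] Prékopa, A. (1973) On Logarithmic Concave Measures and Functions. *Acta Sci. Math. (Szeged)* **34**, 335-343.

[18] Ridgway, J. (2016) Computation of Gaussian Orthant Probabilities in High Dimension. *Statist. Comput.* **26**, 899-916.

[19] Talagrand, M. (1996) Transportation Cost for Gaussian and Other Product Measures. *Geom. Funct. Anal.* **6**, 587-600.

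[20] Wang, Q., Katsevich, A. and Tong, S. (2026) Geometry-Informed Importance Sampling for Rare Events. arXiv:2610.27442.

**Key words:** Importance sampling, tail probabilities, Mills' ratio, random sections, convex sets.

**Abstract:** We estimate the probability of a convex set, given by a separation oracle, from the volume of a random low-dimensional section. Suppose that the probability is known to be at least $e^{-L}$ and that relative error $\epsilon$ is required. For normal probabilities of convex tail regions, the number of queries is polynomial in $L$ and $1/\epsilon$ and independent of the dimension. Polyhedra with $N$ constraints need a further polynomial factor in $\log N$. Under the $t$ distribution with integer degrees of freedom $\nu$, all convex sets are covered, with a further polynomial factor in $\nu$. Arbitrary convex sets under the normal law are covered up to a small perturbation of the standard deviation, or at a cost polynomial in a condition number. A section through the point closest to the origin gives an unbiased estimator whose coefficient of variation is controlled by the variance lost in conditioning, however small the probability.
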